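# A Short Proof of the Semidefinite Representation for Finite Varieties

Claude

*Autonomous unpublished manuscript*

## Abstract

Laurent showed that a polynomial optimization problem whose equality constraints have finitely many complex solutions is equivalent to a semidefinite program in combinatorial moment matrices. We prove this theorem by one induction on rank. A nonzero vector satisfying the semidefinite constraints is either a multiple of the evaluation at a feasible point, or a sum of two such vectors of smaller rank. The argument uses no complex zeros, interpolation polynomials, Nullstellensatz or simultaneous diagonalization, and the ideal of the equations need not be radical. We also give a short proof of Laurent's rank condition for truncated moment matrices on a grid with two values per coordinate.

## 1 Introduction

Let $f,h_1,\ldots,h_{m+k}$ be polynomials in $\mathbb{R}[x]=\mathbb{R}[x_1,\ldots,x_n]$. We are interested in

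$$p^*:=\min_{v\in F} f(v), \tag{1}$$

where

$$F:=\{v\in\mathbb{R}^n \mid h_j(v)=0\ (1\le j\le m),\ \ h_j(v)\ge 0\ (m<j\le m+k)\}. \tag{2}$$

Let $\mathcal I$ be the ideal generated by $h_1,\ldots,h_m$, and suppose that its set $V$ of complex zeros is finite. Laurent [10, Theorem 22 and Corollary 23] turned (1) into an equivalent semidefinite program, with matrices of order $\dim\mathbb{R}[x]/\mathcal I$. The 2003 version of [10], whose numbering we follow, assumes that $\mathcal I$ is radical, while the journal version does not. Our aim is a simpler proof of the theorem in this more general form.

**Combinatorial methods.** In 0/1 programming, the lift-and-project methods [1, 14, 19] rely on the identity $1=x_i+(1-x_i)$. It splits a solution of a relaxation into two parts, in each of which the variable $x_i$ is fixed. After $n$ rounds, only 0/1 points remain. The multipliers $x_i$ and $1-x_i$ are available because the two values of $x_i$ are known in advance.

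**Algebraic methods.** Lasserre [9] treated grids by means of the work of Curto and Fialkow [6] on moment matrices. For radical ideals, Laurent [10] and, on the dual side, Parrilo [16] use the values of polynomials at all points of $V$. The general case can be derived from the theorem of [6] that a positive semidefinite moment matrix of finite rank comes from a finitely atomic measure. That theorem has short proofs by commutative algebra [11, 18] and by diagonalizing commuting operators (see [13]).

We show that the combinatorial method works for every finite variety. It suffices to replace the two multipliers by $x_i-\alpha$ and $\beta-x_i$, where $\alpha$ is as large, and $\beta$ as small, as the semidefinite constraints allow. With this choice both parts have smaller rank, so an induction applies. Splitting a positive linear form by multipliers is also the classical way to show that extreme positive forms are multiplicative [3, 4]. That argument is the closest precedent for ours, and we return to it in Section 3.

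### 1.1 Preliminaries: Linear forms and moment matrices

Set $\mathcal A:=\mathbb{R}[x]/\mathcal I$. The set $V$ is finite exactly when $\mathcal A$ has finite dimension [5, Chapter 5]. This textbook fact serves only to make the matrices below finite.

Fix a basis $\mathcal B$ of $\mathcal A$. We identify $y\in\mathbb{R}^{\mathcal B}$ with the linear form on $\mathcal A$ taking the value $y_b$ at $b\in\mathcal B$. For a polynomial $p$, we write $y(p)$ for the value of $y$ at the class of $p$. The following objects are those of [10], written in this notation.

**Definition 1.** Let $y\in\mathbb{R}^{\mathcal B}$, $h\in\mathbb{R}[x]$ and $v\in V\cap\mathbb{R}^n$.

(i) The *combinatorial moment matrix* of $y$ is $M_{\mathcal B}(y):=(y(bb'))_{b,b'\in\mathcal B}$.

(ii) The *shifted vector* $h*y$ is the linear form $p\mapsto y(hp)$.

(iii) The *evaluation vector* $\zeta_v:=(b(v))_{b\in\mathcal B}$ is the linear form $p\mapsto p(v)$.

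Note that $g*(h*y)=(gh)*y$, and that $h*y=0$ for $h\in\mathcal I$. We write $P\succeq0$ when the real symmetric matrix $P$ is positive semidefinite. For such a matrix, $u^TPu=0$ implies $Pu=0$.

### 1.2 Contents of the paper

Section 2 contains the complete proof of the representation theorem. Section 3 compares it with earlier proofs and credits its ingredients. Section 4, which is independent of Section 2, proves the other principal result of [10], a rank condition for truncated moment matrices on grids with two values per coordinate.

## 2 The Semidefinite Representation via Splitting

We need one standard fact about a pair of quadratic forms.

**Lemma 2.** *Let $P,Q$ be real symmetric matrices with $P\succeq0$, $P\ne0$ and $\ker P\subseteq\ker Q$. Then there are real numbers $\alpha\le\beta$ such that $Q-\alpha P$ and $\beta P-Q$ are both positive semidefinite and of smaller rank than $P$.*

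**Proof.** The ratio $u^TQu/u^TPu$, defined for $u\notin\ker P$, does not change when $u$ is scaled or translated by a vector of $\ker P$. Hence it takes all its values on the unit sphere of $(\ker P)^\perp$, and it has a minimum $\alpha$ and a maximum $\beta$. Then $Q-\alpha P\succeq0$ and $\beta P-Q\succeq0$. The kernel of each matrix contains $\ker P$, as well as a vector $u\notin\ker P$ attaining the corresponding extremum. ∎

**Theorem 3** (Laurent [10]). *Suppose that $V$ is finite, and let $\mathcal B$ be any basis of $\mathbb{R}[x]/\mathcal I$. For $y\in\mathbb{R}^{\mathcal B}$, the following are equivalent.*

(i) *$y=\sum_{v\in F}\lambda_v\zeta_v$ for some $\lambda_v\ge0$.*

(ii) *$M_{\mathcal B}(y)\succeq0$, and $M_{\mathcal B}(h_j*y)\succeq0$ for $m<j\le m+k$.*

**Proof.** Set $h_0:=1$ and $J:=\{0,m+1,\ldots,m+k\}$. Let $X(y)$ be the block diagonal matrix with blocks $M_{\mathcal B}(h_j*y)$ $(j\in J)$, so that (ii) reads $X(y)\succeq0$. Viewing vectors as tuples $u,w\in\mathcal A^J$, we have

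$$u^TX(y)\,w=\sum_{j\in J}y(h_ju_jw_j). \tag{3}$$

The map $y\mapsto X(y)$ is linear, and the term $j=0$ with $u_0=1$ shows that it is injective. Moreover, (3) gives $u^TX(x_i*y)w=(x_iu)^TX(y)w$, and therefore

$$\ker X(y)\subseteq\ker X(x_i*y)\qquad(i=1,\ldots,n). \tag{4}$$

(i) ⟹ (ii). For $v\in F$, we have $u^TX(\zeta_v)u=\sum_{j\in J}h_j(v)u_j(v)^2\ge0$.

(ii) ⟹ (i). We use induction on the rank of $X(y)$, and may assume that $y\neq0$. By (4), Lemma 2 applies to $P=X(y)$ and $Q=X(x_i*y)$. It provides numbers $\alpha_i\le\beta_i$ for each $i$.

Suppose that $\alpha_i<\beta_i$ for some $i$. In the identity

$$(\beta_i-\alpha_i)\,y=(x_i-\alpha_i)*y+(\beta_i-x_i)*y, \tag{5}$$

the two terms on the right have the matrices $Q-\alpha_iP$ and $\beta_iP-Q$. These are positive semidefinite and of smaller rank than $X(y)$. By induction both terms satisfy (i), and hence so does $y$.

Otherwise $\alpha_i=\beta_i$ for all $i$. Then $Q-\alpha_iP$ and its negative are both positive semidefinite, so $Q=\alpha_iP$, that is, $x_i*y=\alpha_iy$. With $v:=(\alpha_1,\ldots,\alpha_n)\in\mathbb{R}^n$, it follows that $p*y=p(v)\,y$ for every polynomial $p$. Evaluating at $1$ gives

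$$y(p)=p(v)\,y(1)\qquad(p\in\mathbb{R}[x]). \tag{6}$$

By (ii) and (3), $y(h_j)\ge0$ for $j\in J$. In particular $y(1)\geq 0$, and $y(1)\ne0$ by (6) since $y\ne0$. Also, $y(h_j)=0$ for $1\le j\le m$. Taking $p=h_j$ in (6) now shows that $v\in F$, and $y=y(1)\zeta_v$. ∎

**Corollary 4.** *If $V$ is finite, then the semidefinite program*

$$\min\ y(f)\quad\text{s.t.}\quad y(1)=1,\ \ M_{\mathcal B}(y)\succeq0,\ \ M_{\mathcal B}(h_j*y)\succeq0\ \ (m<j\le m+k) \tag{7}$$

*has feasible set $\operatorname{conv}(\zeta_v\mid v\in F)$ and optimal value $p^*$. In particular, it is infeasible exactly when $F=\emptyset$.*

**Proof.** If $y=\sum_v\lambda_v\zeta_v$, then $y(1)=\sum_v\lambda_v$ and $y(f)=\sum_v\lambda_vf(v)$. Apply Theorem 3. ∎

For a basis of standard monomials, (7) is program (34) of [10].

**Remark 5.** Suppose that $\mathcal I$ is radical, in the sense of [10] that it contains every real polynomial vanishing on $V$. In this case [10] also phrases (i) through the matrix $Z:=(b(v))_{b\in\mathcal B,\,v\in V}$: the vector $Z^{-1}y$ is nonnegative and vanishes outside $F$. This is the same assertion once $Z$ is known to be invertible. Now $Z^T$ represents the evaluation map $\mathcal A\otimes\mathbb{C}\to\mathbb{C}^V$, which is onto by interpolation. It is also one-to-one: as $V$ is closed under conjugation, the real and imaginary parts of a polynomial vanishing on $V$ vanish on $V$, and so lie in $\mathcal I$. This remark only translates the statement and is not used in any proof.

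**Example 6.** Let $\mathcal I=(x^3-x)\subseteq\mathbb{R}[x]$, $k=0$, $\mathcal B=\{1,x,x^2\}$ and $y=(3,0,2)$. The matrix $M_{\mathcal B}(y)$ is positive definite. Lemma 2 gives $\alpha=-1$ and $\beta=1$, and (5) reads

$$2y=(3,2,2)+(3,-2,2),$$

where both terms have moment matrices of rank 2. For the first term we find $\alpha=0$ and $\beta=1$, so it splits as $(2,2,2)+(1,0,0)=2\zeta_1+\zeta_0$. Likewise, the second splits as $2\zeta_{-1}+\zeta_0$. Hence $y=\zeta_{-1}+\zeta_0+\zeta_1$.

## 3 Relation with Other Proofs

We know of four earlier routes to Theorem 3. To make the comparison concrete, we list what each of them needs.

**Complex interpolation.** The proof in [10] inverts $Z$ and factors each matrix in (ii) as $Z\operatorname{diag}(w)Z^T$, with complex weights $w$. It then computes the inertia of such a product. The shortest variant we know is dual to Parrilo's argument [16]. One expands $y$ in the evaluations at all complex zeros and constructs interpolation polynomials compatible with conjugation. One then chooses test squares for three kinds of zeros: nonreal, real but infeasible, and feasible. These arguments require a radical ideal, since otherwise the evaluations do not span the dual space.

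**Commutative algebra.** In [11], the kernel of the moment matrix is shown to be a radical ideal, after which the Nullstellensatz and interpolation apply. Schweighofer [18] avoids the Nullstellensatz. He uses instead the prime ideals of the quotient by the kernel, the Chinese remainder theorem, and the classification of the finite field extensions of $\mathbb{R}$. In both cases, a further step is needed to place the atoms in $F$.

**Commuting operators.** Here one divides by the kernel to obtain a Euclidean space, on which the variables act as commuting self-adjoint operators. A simultaneous diagonalization gives the atoms and their weights (see [6, 13]). The inequalities can then be tested on the common eigenvectors. Our numbers $\alpha_i,\beta_i$ are extreme generalized eigenvalues, and Lemma 2 is the opening step of the variational proof of the spectral theorem. We use only that step, and construct no quotient by the kernel, invariant subspaces or common eigenbasis.

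**Extreme positive forms.** The idea of writing a positive form as a sum of two of its shifts, and of deducing multiplicativity when this decomposition is trivial, appears in Bonsall, Lindenstrauss and Phelps [3]. Burgdorf, Scheiderer and Schweighofer [4, Theorem 4.5] carry it out for quadratic modules with an order unit, using the Taylor expansion of $\sqrt{1-x}$ to prove that the shifts are positive. To obtain Theorem 3 from their result, one must also verify the archimedean condition and apply the Krein–Milman theorem. In Section 2, the shifts are positive by the choice of $\alpha_i$ and $\beta_i$, and the drop in rank replaces the theory of extreme points.

The remaining ingredients of Section 2 are also known. Inclusion (4) expresses the ideal property of kernels of moment matrices [6]. Moving within a spectrahedron until the kernel grows is standard [17], and kernels are used in [2, 8] to study extreme rays and decompositions of moment matrices.

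Our contribution is to combine these ideas. By (4), the shift $x_i*y$ is an admissible direction for rank reduction, for all the constraints at once. When none of these $n$ directions leaves the line through $y$, the vector $y$ is a multiple of an evaluation. Nonreal zeros, multiple zeros and infeasible zeros thus never arise and do not have to be excluded. We have not found this proof in the literature.

## 4 A Rank Condition for Truncated Matrices

Let $S:=\prod_{i=1}^n\{a_i,b_i\}$, where $a_i\ne b_i$ are real, and let $\mathcal I$ be generated by the polynomials $(x_i-a_i)(x_i-b_i)$. Write $\mathcal A_d$ for the image in $\mathcal A$ of the polynomials of degree at most $d$. The square-free monomials of degree at most $d$ form a basis $\mathcal B_d$ of this space. A vector $y\in\mathbb{R}^{\mathcal B_{2t}}$ is a linear form on $\mathcal A_{2t}$. For $s\le t$, its truncated moment matrix is $M_{\mathcal B_s}(y):=(y(bb'))_{b,b'\in\mathcal B_s}$.

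Theorem 35 of [10] gives a rank condition under which $y$ comes from a measure on $S$. Its proof there rests on a flat extension theorem. We instead apply the splitting $1=x_i+(1-x_i)$ to Gram vectors. Obtaining commuting operators from a flat moment matrix is a known technique [12, 13], and commuting projections are used in this way over finite fields in [7]. In the present setting the operators can be defined as orthogonal projections, so they are automatically well defined, symmetric and idempotent.

An invertible affine change of each variable preserves the spaces $\mathcal A_d$, and hence the rank and semidefiniteness of each $M_{\mathcal B_s}(y)$. In the proofs we may therefore take $S=\{0,1\}^n$, so that $x_i^2=x_i$ in $\mathcal A$. For $T\subseteq\{1,\ldots,n\}$ and $w\in\{0,1\}^T$, set

$$\delta_w:=\prod_{i\in T:\,w_i=1}x_i\prod_{i\in T:\,w_i=0}(1-x_i).$$

These elements sum to $1$, and $x_i\delta_w=w_i\delta_w$ for $i\in T$. Thus, for every polynomial $g$ in the variables indexed by $T$, the following identities hold in $\mathcal A$:

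$$\delta_w^2=\delta_w,\qquad g\,\delta_w=g(w)\,\delta_w,\qquad g=\sum_{w\in\{0,1\}^T}g(w)\,\delta_w. \tag{8}$$

In the next two lemmas, $1\le t\le n$ and $M_{\mathcal B_t}(y)\succeq0$. A Gram factorization of this matrix gives a linear map $p\mapsto[p]$ from $\mathcal A_t$ onto a Euclidean space $H$, with $\langle[p],[q]\rangle=y(pq)$. For $s\le t$, the image $[\mathcal A_s]$ has dimension $\operatorname{rank}M_{\mathcal B_s}(y)$.

**Lemma 7.** *If $\operatorname{rank}M_{\mathcal B_s}(y)\le\sum_{i=1}^s\binom ti$ for some $1\le s\le t$, then $[\mathcal A_{t-1}]=H$.*

**Proof.** Let $|T|=t$. The set $\mathcal B_s$ contains $\sum_{i=0}^s\binom ti>\dim[\mathcal A_s]$ monomials in the variables indexed by $T$. Hence some nonzero linear combination $g$ of them has $[g]=0$. By (8), there is $w\in\{0,1\}^T$ with $g(w)\ne0$, and

$$0=\langle[g],[\delta_w]\rangle=y(g\delta_w)=g(w)\,\|[\delta_w]\|^2.$$

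Thus $[\delta_w]=0$. Since $\delta_w$ equals $\pm\prod_{i\in T}x_i$ plus terms of lower degree, $[\prod_{i\in T}x_i]$ lies in $[\mathcal A_{t-1}]$. ∎

**Lemma 8.** *If $[\mathcal A_{t-1}]=H$, then there are $\lambda_v\ge0$ such that $y(g)=\sum_{v\in S}\lambda_vg(v)$ for all $g\in\mathcal A_{2t}$.*

**Proof.** Let $\Pi_i$ be the orthogonal projection of $H$ onto $[x_i\mathcal A_{t-1}]$. This subspace is orthogonal to $[(1-x_i)\mathcal A_{t-1}]$, because $x_i(1-x_i)=0$. Therefore,

$$\Pi_i[p]=[x_ip]\qquad(p\in\mathcal A_{t-1}). \tag{9}$$

For $p,q\in\mathcal A_{t-1}$, we get

$$\langle\Pi_i\Pi_j[p],[q]\rangle=\langle[x_jp],[x_iq]\rangle=y(x_ix_jpq),$$

which is symmetric in $i$ and $j$. As $[\mathcal A_{t-1}]=H$, the projections commute. Hence $g\mapsto g(\Pi):=g(\Pi_1,\ldots,\Pi_n)$ is an algebra homomorphism on $\mathcal A$ whose values are symmetric operators.

Set $e:=[1]$. Repeated use of (9) gives $p(\Pi)e=[p]$ for $p\in\mathcal A_t$. Thus $y(g)=\langle g(\Pi)e,e\rangle$ whenever $g=pq$ with $p,q\in\mathcal A_t$, and by linearity for all $g\in\mathcal A_{2t}$. Expanding $g$ by (8), with $T=\{1,\ldots,n\}$, we obtain

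$$y(g)=\sum_{v\in S}g(v)\,\langle\delta_v(\Pi)e,e\rangle=\sum_{v\in S}g(v)\,\|\delta_v(\Pi)e\|^2.\qquad ∎$$

**Theorem 9** (Laurent [10]). *Let $S=\prod_{i=1}^n\{a_i,b_i\}$ as above, let $1\le s\le t\le n$, and let $y\in\mathbb{R}^{\mathcal B_{2t}}$ satisfy*

$$y(1)=1,\qquad M_{\mathcal B_t}(y)\succeq0,\qquad \operatorname{rank}M_{\mathcal B_s}(y)\le\sum_{i=1}^s\binom ti.$$

*Then $y$ is the moment vector of a probability measure on $S$. If $\operatorname{rank}M_{\mathcal B_1}(y)\le t$, this measure has at most $2^{t-1}$ atoms.*

The summand is misprinted as $\binom ts$ in [10, Theorem 35]. The bound above is the one announced in Section 1.4 of that paper and used in its proof.

**Proof.** Lemmas 7 and 8 give weights $\lambda_v\ge0$, and their sum is $y(1)=1$. Let $d$ be the dimension of the affine hull of $\{v\mid\lambda_v>0\}$. Since

$$M_{\mathcal B_1}(y)=\sum_{v\in S}\lambda_v\begin{pmatrix}1\\v\end{pmatrix}\begin{pmatrix}1\\v\end{pmatrix}^{T},$$

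this matrix has rank $d+1$. We finish with a well-known observation (cf. [15]). A $d$-dimensional affine subspace projects injectively onto some $d$ coordinates, so it contains at most $2^d$ points of $S$. If $d+1\le t$, there are thus at most $2^{t-1}$ atoms. ∎
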